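# Which linear hypotheses obey Wilks' theorem in directed networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Wilks-type theorems for testing degree heterogeneity in the $p_0$ model extend when the odds of all edges have a common order $d/n$. Here $n$ is the number of nodes and $(\log n)^4\ll d\le n$. For an arbitrary null hypothesis with $q$ linear constraints on the node parameters, let $s$ be the largest value of $\|w\|_1^2/\|w\|_2^2$ over linear combinations $w$ of the constraints. We prove that the likelihood ratio statistic is asymptotically $\chi^2_q$, uniformly over null parameters in this range, if and only if $s=o(d\sqrt q)$. The lower bound applies to each hypothesis separately. The worst-case Type-I error stays above the nominal level if $s/(d\sqrt q)$ stays away from zero, and tends to one if this ratio diverges. For the homogeneous and specified nulls on $r$ nodes studied by Pan, Wang and Yan, the criterion is $r=o(d^2)$. Hence the specified null with fixed $r$, which they reported as an exception, has a chi-square limit. In contrast, the single constraint that two halves of a network have the same mean outgoingness violates Wilks' theorem even when all parameters are bounded. For $q=o(d^2)$ and $s=O(d\sqrt q)$, we also obtain a noncentral chi-square approximation and a test with the correct asymptotic level.

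## 1 Introduction

Nodes of a directed network usually differ in how many edges they send and receive. The $p_0$ model (Holland and Leinhardt, 1981; Yan, Leng and Zhu, 2016) gives node $i$ an outgoingness parameter $\alpha_i$ and a popularity parameter $\beta_i$. The edge indicators $a_{ij}$, $1\le i\ne j\le n$, are independent, with
$$
\mathbb P(a_{ij}=1)=\mu(\alpha_i+\beta_j),\qquad \mu(x)=e^x/(1+e^x).\tag{1}
$$
Questions about degree heterogeneity then become linear hypotheses on a parameter whose dimension grows with $n$.

Building on Yan et al. (2025), Pan, Wang and Yan (2025) proved Wilks-type theorems for the likelihood ratio test (LRT) of two such hypotheses. These are the homogeneous null $\alpha_1=\cdots=\alpha_r$ and the specified null $\alpha_i=\alpha_i^0$, $i\le r$. When all edge odds have order $d/n$, their conditions require $d\gg n^{5/6}$ for $r\asymp n$, and $d\gg n^{7/8}$ for the homogeneous null with fixed $r$. They interpret the latter result as showing that a fixed number of constraints leads to classical behavior. Yet they also report that the chi-square limit fails for the specified null with fixed $r$. This raises the question of which feature of a hypothesis decides whether Wilks' theorem holds.

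Related work does not, to our knowledge, answer it. Haberman (1977) and Portnoy (1988) gave sufficient conditions for likelihood ratio approximations in large exponential families. He et al. (2021) found sharp dimension thresholds for several Gaussian testing problems. Recent sparse-network results concern particular parameters, such as pairwise differences in the Bradley–Terry model (Han, Luo and Xu, 2026) and reciprocity (Feng et al., 2026). It is also known that estimating node parameters biases inference on covariate coefficients and average effects (Fernández-Val and Weidner, 2016; Graham, 2017; Yan et al., 2019; Jochmans and Otsu, 2019). This bias is one of the two mechanisms behind our lower bound.

We answer the question for all linear hypotheses, assuming that the edge odds have a common order $d/n$ with $(\log n)^4\ll d\le n$. Two numbers matter: the number $q$ of constraints and the effective number $s$ of parameters they involve. The chi-square approximation holds uniformly under the null exactly when
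$$
s=o(d\sqrt q).
$$
Thus a hypothesis with a fixed number of constraints must involve, in effect, far fewer nodes than the average degree. For the two nulls above, the exact requirement is $d\gg\sqrt r$. Their fixed-dimensional versions both obey Wilks' theorem. A comparison of two group means, however, can have limiting Type-I error arbitrarily close to one in a dense network.

The proof has two main difficulties. First, an arbitrary null has no convenient approximate inverse for its restricted information matrix. We therefore use a convex duality decomposition that avoids expanding the restricted maximum likelihood estimator (MLE). Second, the lower bound must work for a given hypothesis, so a bad parameter has to be found inside that null. For diffuse constraints, we construct it at a vertex of a polytope. For many concentrated constraints, we show that the Bartlett correction is positive and too large.

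Section 2 states the theorems, Section 3 gives examples, and Section 4 discusses their scope. Section 5 proves the main results. The supporting lemmas are proved in the Supplementary Material that follows it.

## 2 Main results

Write $\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_n)^\top$. For an ordered pair $e=(i,j)$ with $i\neq j$, define $X_e\in\mathbb R^{2n}$ by $X_e^\top\theta=\alpha_i+\beta_j$. Put $\pi_e=X_e^\top\theta$, $p_e=\mu(\pi_e)$ and $v_e=p_e(1-p_e)$. The log-likelihood and the Fisher information are
$$
\ell(\theta)=\sum_e\{a_e\pi_e-\log(1+e^{\pi_e})\},\qquad V=\sum_ev_eX_eX_e^\top .
$$
The model is invariant under shifts along $\nu=(\mathbf 1_n^\top,-\mathbf 1_n^\top)^\top$, so $w^\top\theta$ is identifiable exactly when $w\perp\nu$. We impose no normalization, and write $V^+$ for the Moore–Penrose inverse of $V$.

A linear hypothesis is given by a point $\theta^0$ and a subspace $\mathcal C\subset\nu^\perp$ of dimension $q\ge1$, both depending on $n$:
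$$
H_0:\ \theta\in\Theta_0=\{\theta:\ w^\top(\theta-\theta^0)=0\text{ for all }w\in\mathcal C\}.
$$
Its likelihood ratio statistic is $\Lambda=2(\sup_{\mathbb R^{2n}}\ell-\sup_{\Theta_0}\ell)$. We define its *effective support* by
$$
s=\max_{w\in\mathcal C\setminus\{0\}}\frac{\|w\|_1^2}{\|w\|_2^2}.\tag{2}
$$
For a single vector, this ratio is the numerical sparsity used in compressed sensing (Lopes, 2013). The number $s$ is at least $q$, by Lemma 1 below. By Cauchy–Schwarz, it is at most the number of coordinates that appear in the constraints.

For a sequence $d=d_n$ and a constant $M$, let
$$
\Theta(M)=\{\theta:\ \max_{i\ne j}|\alpha_i+\beta_j-\log(d/n)|\le M\}.
$$
All expected degrees have order $d$ on this set. We assume throughout that
$$
d\le n,\qquad d/(\log n)^4\to\infty,\qquad \theta^0\in\Theta(M_0)\ \text{ for a constant }M_0.\tag{3}
$$
We say that $H_0$ has the *Wilks property* if, for every constant $M\ge M_0$,
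$$
\sup_{\theta\in\Theta_0\cap\Theta(M)}\ \sup_x\big|\mathbb P_\theta(\Lambda\le x)-\mathbb P(\chi^2_q\le x)\big|\to0 .
$$
When $q\to\infty$, this is uniform convergence of $(\Lambda-q)/\sqrt{2q}$ in distribution to $N(0,1)$.

**Theorem 1.** *Assume (3), and let $\gamma_n=s/(d\sqrt q)$.*

*(a) The hypothesis $H_0$ has the Wilks property if and only if $\gamma_n\to0$.*

*(b) There is a constant $M_1$, depending only on $M_0$, with the following property. Fix $\tau\in(0,1)$, let $\chi^2_{q,1-\tau}$ be the $(1-\tau)$-quantile of $\chi^2_q$, and put*
$$
\tau_n=\sup_{\theta\in\Theta_0\cap\Theta(M_1)}\mathbb P_\theta(\Lambda>\chi^2_{q,1-\tau}).
$$
*If $\liminf\gamma_n>0$, then $\liminf\tau_n>\tau$. If $\gamma_n\to\infty$, then $\tau_n\to1$.*

The next theorem describes the statistic at the threshold. Define
$$
\mathbf b=-\frac12V^+\sum_ev_e(1-2p_e)(X_e^\top V^+X_e)X_e,\qquad
\lambda(\theta)=\max_{w\in\mathcal C\setminus\{0\}}\frac{(w^\top\mathbf b)^2}{w^\top V^+w}.\tag{4}
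$$
The vector $\mathbf b$ is the classical first-order bias of the MLE in a generalized linear model (Cordeiro and McCullagh, 1991). Let $\chi^2_q(\lambda)$ denote the noncentral chi-square law with mean $q+\lambda$.

**Theorem 2.** *Assume (3), $q=o(d^2)$ and $s=O(d\sqrt q)$. For each constant $M\ge M_0$, the following hold uniformly over $\theta\in\Theta_0\cap\Theta(M)$.*

*(a) We have $\lambda(\theta)=O(s/d)$ and $\sup_x|\mathbb P_\theta(\Lambda\le x)-\mathbb P\{\chi^2_q(\lambda(\theta))\le x\}|\to0$.*

*(b) An unrestricted MLE $\widehat\theta$ exists with probability tending to one. The probability that $\Lambda$ exceeds the $(1-\tau)$-quantile of $\chi^2_q(\lambda(\widehat\theta))$ tends to $\tau$.*

Since $q\le s\le2n$, Theorem 2 covers every linear hypothesis satisfying (3) when $d\asymp n$.

**Remark 1.** Pan, Wang and Yan (2025) state their conditions through $b_n=\max_ev_e^{-1}$ and $c_n=\min_ev_e^{-1}$, both of order $n/d$ here. Their increasing-dimensional condition becomes $b_n^3=o\{\sqrt r/(\log n)^2\}$, which asks for more constraints as the network becomes sparser. A condition of this shape is needed if all hypotheses are to be covered. Indeed, $s=2n$ whenever $\mathbf 1_{2n}\in\mathcal C$. So under (3), *all* hypotheses with $q$ constraints have the Wilks property if and only if $b_n=o(\sqrt q)$. For their two particular nulls, the dependence on $r$ runs the other way.

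## 3 Examples

### 3.1 Exact conditions for common hypotheses

Under (3), Theorem 1 gives the following conditions.

| Null hypothesis | $q$ | $s$ | Wilks property holds exactly when |
|---|---|---|---|
| $\alpha_1=\cdots=\alpha_r$, $r\ge2$ | $r-1$ | in $[r-1,r]$ | $r=o(d^2)$ |
| $\alpha_i=\alpha_i^0$ for $i\le r$, normalized by $\beta_n=0$ | $r$ | in $[r,r+1]$ | $r=o(d^2)$ |
| Equal means of $\alpha$ in $K\ge2$ disjoint groups of size $g$ | $K-1$ | in $[g(K-1),gK]$ | $g\sqrt K=o(d)$ |
| No trend: $\sum_i(2i-n-1)\alpha_i=0$ | $1$ | $\asymp n$ | never |

In the second row, the identifiable constraints are $\alpha_i+\beta_n=\alpha_i^0$. In the third, each coordinate of a contrast from the first row is repeated $g$ times, which multiplies (2) by $g$. For $r\asymp n$, the first two rows place the exact density threshold at $n^{-1/2}$, compared with the earlier sufficient density of about $n^{-1/6}$.

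**Remark 2.** For fixed $r$, the second row gives $\Lambda\to\chi^2_r$ in distribution. This contradicts the discussion after Theorem 2 of Pan, Wang and Yan (2025). That discussion observes that the restricted and unrestricted MLEs differ by a common shift, and infers that a cubic term does not vanish. But the shift enters the $\alpha$'s and the $\beta$'s with opposite signs. It therefore cancels from $\alpha_i+\beta_j$ outside $r$ rows and one column. We have not rerun their simulation. We note that their algorithm for this null updates $\beta_n$ instead of holding it at zero.

### 3.2 One constraint in a dense network

**Proposition 1.** *Fix $t\ge0$ and let $n$ be a multiple of four. Set all $\beta_j=0$. Let $\alpha_i$ equal $0$ on the first quarter of the nodes, $-2t$ on the second quarter, and $-t$ on the second half. For the true hypothesis*
$$
H_0:\ \sum_{i\le n/2}\alpha_i=\sum_{i>n/2}\alpha_i,
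$$
*the statistic $\Lambda$ converges in distribution to $\chi^2_1(\lambda_t)$, where*
$$
\lambda_t=\frac{\{f(2t)-2f(t)\}^2}{8(5+\cosh 2t+2\cosh t)},\qquad
f(x)=\sinh x+\frac{\tanh(x/2)}{2\bar v},\qquad
\bar v=\frac1{16}+\frac{\mu'(2t)}4+\frac{\mu'(t)}2 .
$$
*The MLE of the contrast, divided by its Fisher standard error, has a normal limit with variance one and squared mean $\lambda_t$.*

The formula gives $\lambda_2\approx0.98$ and $\lambda_3\approx17.2$. The limiting Type-I errors of the nominal 5% LRT are then about 17% and 99%. As $t\to\infty$, $\lambda_t\to\infty$.

**Remark 3.** For the Rasch model, Chen et al. (2023, Theorem 4) state a centered normal limit for linear forms whose weights have bounded $\ell_1$-norm. Our contrast has such weights after division by $n$. Hence the analogous statement is false in the $p_0$ model without a further restriction on the weights.

## 4 Discussion

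Under (3), the ratio $s/(d\sqrt q)$ decides whether the usual chi-square calibration of the LRT is uniformly valid. The lower bound concerns this calibration, and Theorem 2(b) shows that recalibration can work at the threshold. Failure also need not occur at every null parameter: $\lambda_0=0$ in Proposition 1.

Our positive results require edge odds of a common order, whereas Pan, Wang and Yan (2025) allow $b_n/c_n$ to diverge slowly. The lower bound applies to every parameter class containing $\Theta(M_1)$. We do not claim that the factor $(\log n)^4$ in (3) is optimal.

## 5 Appendix

We work along an arbitrary sequence $\theta\in\Theta_0\cap\Theta(M)$, which yields the stated uniformity. Unless noted otherwise, constants depend only on $M$, and $n$ is large. Thus $p_e\asymp v_e\asymp d/n$.

Put $\bar a_e=a_e-p_e$, $\kappa_e=1-2p_e$ and $\tilde\kappa_e=1-6v_e$. The third and fourth cumulants of $a_e$ are $\mu''(\pi_e)=v_e\kappa_e$ and $\mu'''(\pi_e)=v_e\tilde\kappa_e$. We use the elementary bounds
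$$
|\mu^{(k)}|\le C_k\mu'\quad(k\ge1),\qquad e^{-|t|}\le\mu'(\pi_e+t)/v_e\le e^{|t|}.\tag{5}
$$

For arrays indexed by $e$, products and powers are entrywise. We set
$$
\langle x,y\rangle=\sum_ev_ex_ey_e,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_{v,1}=\sum_ev_e|x_e|.
$$
Let $X$ be the matrix with rows $X_e^\top$, and let $\mathcal A$ be its range. Its $k$th column $X_{\cdot k}$ is the indicator of a row or a column of the adjacency matrix. Let $D=\operatorname{diag}(D_k)$ be the diagonal part of $V$, so that $D_k\asymp d$.

For $w\perp\nu$, put $y_w=XV^+w$. Then $\langle y_w,X\vartheta\rangle=w^\top\vartheta$ for all $\vartheta$. Hence $\mathcal A$ is the orthogonal sum of
$$
\mathcal U=\{y_w:w\in\mathcal C\}\quad\text{and}\quad\mathcal T=\{X\vartheta:\vartheta\perp\mathcal C\}.
$$
Let $\Pi$, $H$ and $P=\Pi-H$ be the orthogonal projections onto $\mathcal A$, $\mathcal U$ and $\mathcal T$. Their kernels, defined by $(Hx)_e=\sum_fH_{ef}v_fx_f$ and likewise for the others, are positive semidefinite. Write $\sigma_e=\Pi_{ee}$ and $h_e=H_{ee}$. Then
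$$
\Pi_{ef}=X_e^\top V^+X_f,\qquad\sum_fv_fH_{ef}^2=h_e,\qquad\sum_ev_eh_e=q .
$$
Put $B=X\mathbf b=-\frac12\Pi(\kappa\sigma)$, so that $\lambda(\theta)=\|HB\|^2$.

Finally, let $\omega_1,\ldots,\omega_{2n}$ be the diagonal entries of the Euclidean projection onto $\mathcal C$, and put
$$
S=\sum_k\sqrt{\omega_k}.
$$
Like $s$, this number does not depend on $\theta$.

**Lemma 1.** *(a) For $e=(i,j)$ and $f=(k,l)$,*
$$
\Pi_{ef}=\frac{1\{i=k\}}{D_i}+\frac{1\{j=l\}}{D_{n+j}}+O\Big(\frac1{nd}\Big).\tag{6}
$$
*Moreover, $\sum_fv_f|\Pi_{ef}|\lesssim1$, all entries of the three kernels are $O(1/d)$, and $\|x\|_\infty\lesssim d^{-1/2}\|x\|$ on $\mathcal A$.*

*(b) For $w\perp\nu$ and any array $x$,*
$$
\|y_w\|^2\asymp\|w\|_2^2/d,\quad \|y_w\|_\infty\lesssim\|w\|_\infty/d,\quad \|y_w\|_{v,1}\lesssim\|w\|_1,\quad \|Hx\|\lesssim\sqrt{sd}\,\|x\|_\infty .
$$
*In particular, $\lambda(\theta)\lesssim s/d$.*

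*(c) We have $q\le s$, $\ q\le S\lesssim\sqrt{sq}$, $\ \sum_ev_e\sqrt{h_e}\lesssim\sqrt d\,S$ and $\|HX_{\cdot k}\|^2\asymp d\omega_k$.*

Define $\xi=\Pi(\bar a/v)$, $\eta=H\xi$ and $\zeta=P\xi$. For $x\in\mathcal A$, the variable $\langle x,\xi\rangle=\sum_ex_e\bar a_e$ has variance $\|x\|^2$. Bernstein's inequality and Lemma 1(a) give
$$
\mathbb P\{|\langle x,\xi\rangle|>C\|x\|(\sqrt t+t/\sqrt d)\}\le2e^{-t}.
$$
Put $Z=\max(\|\xi\|_\infty,\|\zeta\|_\infty)$ and $\epsilon=\sqrt{(\log n)/d}$. Integrating this bound, after a union bound in the case of $Z$, gives for each fixed $k$
$$
\|\eta_e\|_{L^k}\lesssim\sqrt{h_e},\qquad \|\xi_e\|_{L^k}+\|\zeta_e\|_{L^k}\lesssim d^{-1/2},\qquad \|Z\|_{L^k}\lesssim\epsilon .\tag{7}
$$
By (3), both $\epsilon^3$ and $\sqrt d\,\epsilon^4$ are $o(1/d)$.

**Lemma 2.** *Every polynomial $F$ of degree at most four on $\mathcal A$ satisfies $\operatorname{Var}F(\xi)\le2\,\mathbb E\|\nabla F(\xi)\|^2$. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$.*

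**Lemma 3.** *Let $y\in\mathcal U$ be nonrandom with $\|y\|^2=O(\sqrt q)$. The Kolmogorov distance between the law of $\|\eta+y\|^2+o_p(\sqrt q)$ and $\chi^2_q(\|y\|^2)$ tends to zero.*

### 5.1 Proofs for Theorem 2

For $x,\delta\in\mathcal A$, define
$$
\ell_x(\delta)=\langle x,\delta\rangle-\sum_e\Big\{\log\frac{1+e^{\pi_e+\delta_e}}{1+e^{\pi_e}}-p_e\delta_e\Big\},\qquad I(x)=\sup_{\delta\in\mathcal A}\ell_x(\delta).
$$
We have $\ell(\theta+\vartheta)-\ell(\theta)=\ell_\xi(X\vartheta)$, and $\ell_\xi=\ell_\zeta$ on $\mathcal T$. This gives the exact decomposition
$$
\Lambda=\Lambda_1+\Lambda_2,\qquad \Lambda_1=2\{I(\xi)-I(\zeta)\},\qquad \Lambda_2=2\{I(\zeta)-\sup_{\mathcal T}\ell_\zeta\}\ge0,\tag{8}
$$
whenever $I(\zeta)$ is finite. By (7) and the next lemma, this holds with probability tending to one.

**Lemma 4.** *There is $c>0$ such that, for $x\in\mathcal A$ with $\|x\|_\infty<c$, the function $\ell_x$ has a unique maximizer $\Delta(x)$ in $\mathcal A$. It satisfies $\nabla I(x)=\Delta(x)$ and, in the sup norm,*
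$$
\Delta(x)=x+\Delta_2(x)+\Delta_3(x)+O(\|x\|_\infty^4),
$$
*where $\Delta_2(x)=-\frac12\Pi(\kappa x^2)$ and $\Delta_3(x)=\frac12\Pi\{\kappa x\,\Pi(\kappa x^2)\}-\frac16\Pi(\tilde\kappa x^3)$. Furthermore,*
$$
\mathbb E\|H\Delta_2(\xi)-HB\|^2+\mathbb E\|\Delta_2(\xi)-\Delta_2(\zeta)\|^2\lesssim q/d.\tag{9}
$$

Since $\zeta\perp\mathcal U$ and $Z^3=o_p(1/d)$, Lemmas 1(b) and 4 imply, simultaneously for all $w\in\mathcal C$,
$$
|\langle y_w,\Delta(\zeta)-B\rangle|\le O_p(\sqrt q/d)\,\|w\|_2+o_p(1/d)\,\|w\|_1.\tag{10}
$$

**Lemma 5.** *There is a nonrandom $m=O(q/d)$ such that*
$$
\Lambda_1=\|\eta\|^2+2\langle\eta,B\rangle+m+O_p(\sqrt{q/d})+o_p(\sqrt{s/d}+S/d).
$$
*If $d=o(n)$, then $m\ge c\,q^3/(S^2d)-Cq/n$ for constants $c,C>0$.*

**Lemma 6.** *(a) If $y\in\mathcal U$ is possibly random and $\|y\|_\infty=o_p(1)$, then $\Lambda_2\ge2\langle y,\Delta(\zeta)\rangle-\{1+o_p(1)\}\|y\|^2$.*

*(b) If $\|H\Delta(\zeta)\|=o_p(\sqrt d)$, then $\Lambda_2=\{1+o_p(1)\}\|H\Delta(\zeta)\|^2$.*

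These three lemmas place no restriction on $q$ or $s$.

*Proof of Theorem 2.* (a) The assumptions give
$$
q/d=o(\sqrt q),\qquad s/d=O(\sqrt q)=o(d),\qquad S/d\lesssim\sqrt{sq}/d=o(\sqrt q).
$$
So Lemma 5 yields $\Lambda_1=\|\eta\|^2+2\langle\eta,B\rangle+o_p(\sqrt q)$. Dividing (10) by $\|y_w\|$ and maximizing over $w$, we get
$$
\|H\Delta(\zeta)-HB\|=O_p(\sqrt{q/d})+o_p(\sqrt{s/d})=o_p(q^{1/4}).
$$
Also $\|HB\|=O(q^{1/4})=o(\sqrt d)$, so Lemma 6(b) gives $\Lambda_2=\|HB\|^2+o_p(\sqrt q)$. Therefore
$$
\Lambda=\|\eta+HB\|^2+o_p(\sqrt q),\tag{11}
$$
and Lemma 3 applies.

(b) By Lemma 4, $\widehat\theta$ exists with probability tending to one, and $\rho:=\|X(\widehat\theta-\theta)\|_\infty=O_p(\epsilon)$. Replacing $\theta$ by $\widehat\theta$ changes $\kappa_e$ by $O(\rho)$ and multiplies $v_e$ by $1+O(\rho)$. It therefore multiplies $w^\top V^+w$ and $\sigma_e$ by $1+O(\rho)$.

The proof of Lemma 1 shows that $V^+$ and $\widehat V^+$ have absolute row sums $O(1/d)$. Hence $\widehat V^+-V^+=\widehat V^+(V-\widehat V)V^+$ has absolute row sums $O(\rho/d)$. It follows from (4) that $\|\widehat{\mathbf b}-\mathbf b\|_\infty\lesssim\rho/d$, and then that
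$$
|\lambda(\widehat\theta)-\lambda(\theta)|\lesssim\rho s/d=o_p(\sqrt q).
$$
Pass to a subsequence along which $\lambda(\theta)/\sqrt q$ converges and $q$ is constant or diverges. The two noncentral laws, centered by $q$ and scaled by $\sqrt q$, have the same noncentral chi-square or normal limit. Their $(1-\tau)$-quantiles thus differ by $o_p(\sqrt q)$. Now apply (11) and Lemma 3. ∎

### 5.2 Proofs for Theorem 1

The following lemma constructs a null parameter at which the bias is aligned with a given constraint.

**Lemma 7.** *There is $M_1\ge M_0$, depending only on $M_0$, with the following property. If $w\in\mathcal C\setminus\{0\}$ and $\sqrt q\,\|w\|_2=o(\|w\|_1)$, then for large $n$ there is $\theta\in\Theta_0\cap\Theta(M_1)$ at which $|\langle y_w,B\rangle|\ge\|w\|_1/d$.*

*Proof of Theorem 1.* Suppose that $\gamma_n\to0$. Since $q\le s$, we have $q=o(d^2)$, so (11) holds with $\|HB\|^2=o(\sqrt q)$. Then $\Lambda=\|\eta\|^2+o_p(\sqrt q)$, and Lemma 3 gives the Wilks property. The converse follows from (b), applied along a subsequence. We prove (b) in two steps. Put
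$$
\Gamma=d\sqrt q+S+\sqrt{sd}.
$$

**Step 1.** We claim that $\tau_n\to1$ if some $w\in\mathcal C$ satisfies
$$
\|w\|_\infty=o(d),\qquad \|w\|_2^2+\Gamma=o(\|w\|_1).\tag{12}
$$
Since $q\le S\le\Gamma$, condition (12) implies $\sqrt q\|w\|_2=o(\|w\|_1)$. Take $\theta$ from Lemma 7, and choose the sign of $w$ so that $\langle y_w,B\rangle\ge\|w\|_1/d$. Lemma 6(a) with $y=y_w$, together with (10), gives
$$
\Lambda_2\ge\{2-o_p(1)\}\|w\|_1/d .
$$
We have $\langle\eta,B\rangle=O_p(\|HB\|)=O_p(\sqrt{s/d})$, so Lemmas 3 and 5 give $\Lambda_1=q+O_p(\Gamma/d)$. Hence $\Lambda\ge q+\|w\|_1/d$ with probability tending to one. The critical value is $q+O(\sqrt q)$ and $\|w\|_1/d\gg\sqrt q$, which proves the claim.

**Step 2.** It suffices to prove the conclusion of (b) along a further subsequence of any given subsequence. We may thus assume that $\gamma_n\to\gamma\in(0,\infty]$, that $q$ is constant or diverges, and that all ratios compared below converge in $[0,\infty]$. Choose $w_*\in\mathcal C$ with $\|w_*\|_2=1$ and $\|w_*\|_1=\sqrt s$.

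*Case 1: $\Gamma=o(\min\{s,d\sqrt s\})$.* Take $t$ with $\Gamma/\sqrt s\ll t\ll\min\{\sqrt s,d\}$. Then $w=tw_*$ satisfies (12), so $\tau_n\to1$.

*Case 2: Case 1 fails and $q=o(d^2)$.* Here $s\gtrsim d\sqrt q\gg q$. If $\gamma$ were infinite, each of $d\sqrt q$, $\sqrt{sq}$ and $\sqrt{sd}$ would be $o(\min\{s,d\sqrt s\})$, and Case 1 would hold. So $\gamma<\infty$ and Theorem 2 applies. Lemma 7 with $w=w_*$ gives a null parameter at which
$$
\lambda(\theta)\ge\langle y_{w_*},B\rangle^2/\|y_{w_*}\|^2\gtrsim s/d\asymp\sqrt q .
$$
For constant $q$, the noncentrality stays away from zero. For $q\to\infty$, so does the normal shift $\lambda(\theta)/\sqrt{2q}$. In both situations, $\liminf\tau_n>\tau$.

It remains to treat $q\gtrsim d^2$ when Case 1 fails. Then $d\sqrt q\lesssim S$ and $\min\{s,d\sqrt s\}\asymp d\sqrt s\gg\sqrt{sd}$. Consequently,
$$
\Gamma\asymp S\gtrsim d\sqrt s.\tag{13}
$$

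*Case 3: $q\gtrsim d^2$, (13) holds and $S/q\to\infty$.* Let $G$ be a standard Gaussian vector in $\mathcal C$. Then $\mathbb E\|G\|_1=\sqrt{2/\pi}\,S$ and $\mathbb E\|G\|_1^2\le S^2$. The Paley–Zygmund inequality gives $\mathbb P(\|G\|_1\ge S/3)\ge1/(2\pi)$. Also $\mathbb P(\|G\|_2^2>10q)\le1/10$ and $\mathbb P(\|G\|_\infty>2\sqrt{\log n})\to0$. So some $w_0\in\mathcal C$ satisfies
$$
\|w_0\|_1\ge S/3,\qquad\|w_0\|_2^2\le10q,\qquad\|w_0\|_\infty\le2\sqrt{\log n}.
$$
Take $t\to\infty$ with $t\ll\min\{S/q,\ d/\sqrt{\log n}\}$. Then $w=tw_0$ satisfies (12), so $\tau_n\to1$.

*Case 4: $q\gtrsim d^2$, (13) holds and $S=O(q)$.* Take $\theta=\theta^0$. Since $d\lesssim\sqrt n$, Lemma 5 gives $m\gtrsim q/d$. By (13), $\sqrt{s/d}=o(q/d)$. As $\Lambda_2\ge0$, there is $c>0$ such that, with probability tending to one,
$$
\frac{\Lambda-q}{\sqrt{2q}}\ge\frac{\|\eta\|^2-q}{\sqrt{2q}}+c\,\frac{\sqrt q}{d}.
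$$
By Lemma 3, $\liminf\tau_n>\tau$, and $\tau_n\to1$ if $q/d^2\to\infty$. If instead $q\asymp d^2$, then (13) gives $s\lesssim d^2$, so $\gamma<\infty$ and nothing more is required. ∎

### 5.3 Proof of Proposition 1

Take $d=n$ and $\theta^0=\theta$. Let $w$ equal $1$ and $-1$ on the two halves of the $\alpha$-coordinates, and $0$ on the $\beta$-coordinates. Then $q=1$ and $s=n$, so Theorem 2 applies.

We have $D_i=(n-1)\mu'(\alpha_i)$, $D_{n+j}=n\bar v+O(1)$ and $\kappa_{ij}=-\tanh(\alpha_i/2)$. By (6), $-\frac12\kappa_{ij}\sigma_{ij}=f(\alpha_i)/n+O(n^{-2})$. The leading array lies in $\mathcal A$, so Lemma 1(b) gives
$$
\langle y_w,B\rangle=\frac1n\sum_iw_if(\alpha_i)+O(1/n)\to-\frac{f(2t)-2f(t)}4 .
$$
The array $y_{ij}=w_i/D_i$ has $v$-weighted row sums $w_i$ and column sums $-w_j/(n-1)$. Thus $y=y_{w'}$ with $\|w'-w\|_2=O(n^{-1/2})$, and $\|y-y_w\|\to0$. Since $1/\mu'(x)=2+2\cosh x$,
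$$
\|y_w\|^2=\sum_{i\le n}D_i^{-1}+o(1)\to(5+\cosh2t+2\cosh t)/2 .
$$
Hence $\lambda(\theta)\to\lambda_t$. Finally, Lemma 4 gives
$$
w^\top(\widehat\theta-\theta)=\langle y_w,\Delta(\xi)\rangle=\langle y_w,\xi\rangle+\langle y_w,B\rangle+o_p(1).
$$
The first term is asymptotically $N(0,\|y_w\|^2)$ by Lindeberg's theorem, since $\|y_w\|_\infty\to0$. ∎

## Supplementary Material: proofs of the supporting lemmas

### S.1 Proof of Lemma 1

(a) This is a version of the approximate inverse of Yan, Leng and Zhu (2016). The nonzero eigenvalues of $X^\top X$ are $n-2$, $n$ and $2n-2$, so those of $V$ have order $d$. Put $V_0=V-D$ and $R=V^+V=I_{2n}-\nu\nu^\top/(2n)$. From $V^+D=R-V^+V_0$ and its transpose,
$$
DV^+D=DR-RV_0+V_0V^+V_0 .
$$
The entries of $V_0$ are $O(d/n)$, and its columns have squared length $O(d^2/n)$. The right side is therefore $D+O(d/n)$ entrywise. This gives $V^+=D^{-1}+O(1/(nd))$, and hence (6) and the bound on $\sum_fv_f|\Pi_{ef}|$.

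The kernels of $H$ and $P$ are positive semidefinite with diagonals at most $\sigma_e\lesssim1/d$, which bounds their entries. On $\mathcal A$, we have $|x_e|\le\sqrt{\sigma_e}\|x\|$.

(b) We have $\|y_w\|^2=w^\top V^+w$. The absolute row and column sums of $V^+$ are $O(1/d)$, which gives the next two bounds. The fourth follows from $\|Hx\|=\max_{w\in\mathcal C\setminus\{0\}}\langle y_w,x\rangle/\|y_w\|$. Apply it to $B$, for which $\|B\|_\infty\lesssim1/d$.

(c) The number $s$ is the maximum squared length of the projection of a sign vector onto $\mathcal C$. The average of this squared length over all sign vectors is $q$, so $s\ge q$. Also $S\ge\sum_k\omega_k=q$. For a standard Gaussian $G$ in $\mathcal C$, we have $\sqrt{2/\pi}\,S=\mathbb E\|G\|_1\le\sqrt{sq}$.

The variational formula in (b) shows that $\|Hx\|^2\asymp d\,\mathbb E\langle y_G,x\rangle^2$. Taking $x=X_{\cdot k}$ gives $\|HX_{\cdot k}\|^2\asymp d\omega_k$. Taking $x$ to be the indicator of $e$ divided by $v_e$ gives $\sqrt{h_e}\asymp\sqrt d\,\mathbb E|(y_G)_e|$. Thus $\sum_ev_e\sqrt{h_e}\lesssim\sqrt d\,\mathbb E\|y_G\|_{v,1}\lesssim\sqrt d\,S$. ∎

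### S.2 Proof of Lemma 2

We use Appell polynomials, as in Giraitis and Surgailis (1986). Tensor norms are Hilbert–Schmidt norms. Let $\Pi_e\in\mathcal A$ be the array $f\mapsto\Pi_{ef}$. Then $\|\Pi_e\|^2=\sigma_e$, and $\sum_ev_e\Pi_e\otimes\Pi_e$ is the identity on $\mathcal A$. For $k\ge2$, the $k$th cumulant tensor of $\xi$ is
$$
K_k=\sum_e\mu^{(k-1)}(\pi_e)\,\Pi_e^{\otimes k}.
$$
Regard $T\in\mathcal A^{\otimes j}$, $j\ge1$, as a map from $\mathcal A$ to $\mathcal A^{\otimes(j-1)}$. Then
$$
\sum_ev_e\langle T,\Pi_e^{\otimes j}\rangle^2\le\|\sigma\|_\infty^{j-1}\sum_ev_e\|T\Pi_e\|^2=\|\sigma\|_\infty^{j-1}\|T\|^2 .
$$
By (5) and Cauchy–Schwarz, for $j,k\ge1$ the tensor $K_{j+k}$ has norm $O(d^{-(j+k-2)/2})$ as a bilinear form on $\mathcal A^{\otimes j}\times\mathcal A^{\otimes k}$.

Let $\psi(t)=\log\mathbb Ee^{\langle t,\xi\rangle}$. Define symmetric random tensors $W_j$ by
$$
e^{\langle t,\xi\rangle-\psi(t)}=\sum_{j\ge0}\langle W_j,t^{\otimes j}\rangle/j!.
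$$
With $F_j=\mathbb E\nabla^jF(\xi)$, we have $F(\xi)=\sum_j\langle F_j,W_j\rangle/j!$. This identity is immediate for $F=e^{\langle t,\cdot\rangle}$, and follows for polynomials by differentiating at $t=0$.

The expected product of the generating functions at $t$ and $u$ is
$$
e^{\psi(t+u)-\psi(t)-\psi(u)}=\exp\Big\{\langle t,u\rangle+\sum_{j,k\ge1,\ j+k\ge3}\frac{K_{j+k}[t^{\otimes j},u^{\otimes k}]}{j!\,k!}\Big\}.
$$
Compare the terms of bidegree $(j,k)$. Norms of bilinear forms multiply under tensor products, and the tensors $t^{\otimes j}$ span the symmetric tensors. Hence, for symmetric $T,T'$ and $j,k\le4$,
$$
\mathbb E\langle T,W_j\rangle\langle T',W_k\rangle=1\{j=k\}\,j!\,\langle T,T'\rangle+O(d^{-1/2})\|T\|\|T'\|.
$$
Applying this to $F-\mathbb EF$ and to each partial derivative of $F$ gives
$$
\operatorname{Var}F=\{1+O(d^{-1/2})\}\sum_{j\ge1}\frac{\|F_j\|^2}{j!},\qquad
\mathbb E\|\nabla F\|^2=\{1+O(d^{-1/2})\}\sum_{j\ge1}\frac{\|F_j\|^2}{(j-1)!}.
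$$
The lemma follows. ∎

### S.3 Proof of Lemma 3

We use Lindeberg replacement for multilinear forms (Rotar', 1979). Write
$$
\|\eta+y\|^2=\|y\|^2+\sum_eh_e\bar a_e^2+\sqrt q\,Q,\qquad \sqrt q\,Q=\sum_{e\ne f}H_{ef}\bar a_e\bar a_f+2\sum_ey_e\bar a_e .
$$
If the $\bar a_e$ are replaced by independent $N(0,v_e)$ variables, this expression has the law $\chi^2_q(\|y\|^2)$. For either family, the diagonal sum has mean $q$ and variance $O(\sum_ev_eh_e^2)=O(q/d)$.

Replace the variables in $Q$ one at a time. The function $Q$ is affine in $\bar a_e$, with slope
$$
Q_e=2q^{-1/2}\Big(y_e+\sum_{f\ne e}H_{ef}\bar a_f\Big).
$$
At every stage, the fourth moment of the inner sum is at most $3h_e^2+\sum_fv_fH_{ef}^4\lesssim h_e^2$. The two variables exchanged have the same first two moments, and third absolute moments $O(v_e)$. For a smooth bounded $\varphi$ with bounded third derivative, Taylor's formula thus bounds the total change in $\mathbb E\varphi(Q)$ by a multiple of
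$$
\sum_ev_e\mathbb E|Q_e|^3\lesssim q^{-3/2}\sum_ev_e(|y_e|^3+h_e^{3/2})\lesssim\frac{\|y\|^3+q}{q^{3/2}\sqrt d}\to0 .
$$
Every subsequence has a further subsequence along which $\{\chi^2_q(\|y\|^2)-q\}/\sqrt q$ has a continuous limit law. The theorems of Slutsky and Pólya finish the proof. ∎

### S.4 Proof of Lemma 4

By (5), for $|t|\le1$,
$$
\phi_e(t):=\frac{\mu(\pi_e+t)-p_e}{v_e}=t+\frac{\kappa_et^2}2+\frac{\tilde\kappa_et^3}6+O(t^4),\qquad|\phi_e'(t)-1|\le2|t|.
$$
The stationarity equation for the strictly concave function $\ell_x$ is
$$
\delta=x-\Pi\{\phi(\delta)-\delta\}.\tag{14}
$$
The projection $\Pi$ is bounded in the sup norm. So for small $c$, the right side is a contraction of the ball $\{\delta\in\mathcal A:\|\delta\|_\infty\le2\|x\|_\infty\}$ into itself. Its fixed point is $\Delta(x)$, and repeated substitution in (14) gives the expansion.

Since $\Pi$ also has norm one for $\|\cdot\|$, equation (14) implies
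$$
\|\Delta(x)-\Delta(x')\|\le\{1+O(\|x\|_\infty+\|x'\|_\infty)\}\,\|x-x'\|.\tag{15}
$$
Thus $\Delta$ is a continuous subgradient of the convex function $I$, so it is the gradient.

For (9), note that $B=\mathbb E\Delta_2(\xi)$. Let $u_1,\ldots,u_q$ be an orthonormal basis of $\mathcal U$. By Lemma 2,
$$
\mathbb E\|H\Delta_2(\xi)-HB\|^2=\sum_k\operatorname{Var}\langle u_k,\Delta_2(\xi)\rangle\le2\sum_k\mathbb E\|\kappa u_k\xi\|^2\lesssim q/d .
$$
By (7), the second expectation in (9) is at most $\sum_ev_e\mathbb E\{\eta_e^2(\xi_e+\zeta_e)^2\}\lesssim q/d$. ∎

### S.5 Proof of Lemma 5

**Step 1: expansion.** The maps $\Delta_2$ and $\Delta_3$ are the gradients of
$$
I_3(x)=-\frac16\sum_ev_e\kappa_ex_e^3,\qquad I_4(x)=\frac18\|\Pi(\kappa x^2)\|^2-\frac1{24}\sum_ev_e\tilde\kappa_ex_e^4 .
$$
Put $N_k=2\{I_k(\xi)-I_k(\zeta)\}$. On the event $Z<c$,
$$
\Lambda_1=2\int_0^1\langle\eta,\Delta(\zeta+t\eta)\rangle\,dt=\|\eta\|^2+N_3+N_4+O(Z^4\|\eta\|_{v,1}).
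$$
By (7) and Lemma 1(c), the remainder is $O_p(\epsilon^4\sqrt d\,S)=o_p(S/d)$.

**Step 2: fluctuations.** As a polynomial in $\xi$, $N_k$ has gradient
$$
\nabla N_k=2H\Delta_{k-1}(\xi)+2P\{\Delta_{k-1}(\xi)-\Delta_{k-1}(\zeta)\}.
$$
Lemma 2 and (9) give $\operatorname{Var}(N_3-2\langle\eta,B\rangle)\lesssim q/d$.

By Lemma 1, $\|H\Delta_3(\xi)\|\lesssim\sqrt{sd}\,Z^3$ and $\|\Delta_3(\xi)-\Delta_3(\zeta)\|\lesssim Z^2\|\eta\|$. By (7) and Minkowski's inequality, $\mathbb E\|\eta\|^4\lesssim q^2$. Lemma 2 therefore gives
$$
\operatorname{Var}N_4\lesssim sd\epsilon^6+q\epsilon^4=o(s/d).
$$

**Step 3: the mean.** This is a Bartlett calculation of the kind in Cordeiro (1983). For a kernel $Y$, write $[Y]=\sum_{e,f}v_ev_f\kappa_e\kappa_fY_{ef}$. Products and powers of kernels inside brackets are entrywise. The third cumulants give $\mathbb EN_3=-\frac13[\Pi^3-P^3]$. Next,
$$
\mathbb E\xi_e^2\xi_f^2=\sigma_e\sigma_f+2\Pi_{ef}^2+\sum_gv_g\tilde\kappa_g\Pi_{eg}^2\Pi_{fg}^2 .
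$$
The same formula holds for $\zeta$, with $P$ and $\sigma-h$ in place of $\Pi$ and $\sigma$.

By Cauchy–Schwarz, $\sum_gv_g|\Pi_{eg}^2-P_{eg}^2|\lesssim\sqrt{h_e/d}$. So the last sums for $\xi$ and $\zeta$ differ by $O\{d^{-5/2}(\sqrt{h_e}+\sqrt{h_f})\}$. By Lemma 1(a) and (c), they contribute $O(S/d^2)$ to $\mathbb EN_4$. Collecting the other terms gives $\mathbb E(N_3+N_4)=m_1+m_2+O(S/d^2)$, where
$$
\begin{aligned}
m_1&=-\tfrac13[\Pi^3-P^3]+\tfrac12[\Pi(\Pi^2-P^2)]=\tfrac16[\Pi H^2]+\tfrac13[PH^2],\\
m_2&=\tfrac12\langle\kappa\,\Pi(\kappa\sigma)-\tilde\kappa\sigma,\,h\rangle+\tfrac14\{\langle\tilde\kappa h,h\rangle-\|\Pi(\kappa h)\|^2\}.
\end{aligned}
$$
All kernel entries are $O(1/d)$, and $\sum_{e,f}v_ev_fH_{ef}^2=\sum_ev_eh_e=q$. Hence $m:=m_1+m_2=O(q/d)$. This proves the expansion.

**Step 4: positivity.** Suppose that $d=o(n)$. Both $\kappa_e$ and $\tilde\kappa_e$ equal $1+O(d/n)$. By (6), $\sigma$ is within $O(1/(nd))$ of an array in $\mathcal A$. Thus $\|\kappa\Pi(\kappa\sigma)-\tilde\kappa\sigma\|_\infty\lesssim1/n$. Also $\|\Pi(\kappa h)\|\le\|\kappa h\|$ and $\tilde\kappa-\kappa^2=-2v$. Together these give $m_2\ge-Cq/n$.

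The Schur product theorem gives $[PH^2]\ge0$. Let $E_k$ be the support of $X_{\cdot k}$. Using (6), $\kappa_e\ge1/2$ and then Cauchy–Schwarz,
$$
[\Pi H^2]+\frac{Cq}{nd}\ \ge\ \sum_k\frac1{4D_k}\sum_{e,f\in E_k}v_ev_fH_{ef}^2\ \ge\ \sum_k\frac{\|HX_{\cdot k}\|^4}{4D_k^3}\ \gtrsim\ \frac1d\sum_k\omega_k^2 .
$$
Hölder's inequality gives $q^3=(\sum_k\omega_k)^3\le S^2\sum_k\omega_k^2$, which proves the lower bound. ∎

### S.6 Proof of Lemma 6

(a) Since $y\perp\mathcal T$, we have $\sup_{\mathcal T}\ell_\zeta=\sup_{\mathcal T}\ell_{\zeta-y}\le I(\zeta-y)$. So, with probability tending to one,
$$
\Lambda_2\ge2\int_0^1\langle y,\Delta(\zeta-ty)\rangle\,dt .
$$
Now apply (15).

(b) Put $\delta=\Delta(\zeta)$ and $y=H\delta$. By Lemma 1(a), $\|y\|_\infty=o_p(1)$, so part (a) gives the lower bound. For the upper bound, note that $\delta-y\in\mathcal T$. Taylor's formula at the stationary point $\delta$, together with (5), gives
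$$
\Lambda_2\le2\{\ell_\zeta(\delta)-\ell_\zeta(\delta-y)\}\le e^{\|\delta\|_\infty+\|y\|_\infty}\|y\|^2 .
$$
The exponent is $o_p(1)$. ∎

### S.7 Proof of Lemma 7

In this proof, constants depend only on $M_0$ unless they carry a subscript $L$. We may change the sign of $w$, and we may interchange $\alpha$ and $\beta$ by reversing all edges. So we may assume that $J=\{i\le n:w_i>0\}$ satisfies $\sum_{i\in J}w_i\ge\|w\|_1/4$.

**Step 1: construction.** We use a rounding argument familiar from discrepancy theory (Beck and Fiala, 1981). Fix $L\ge1$. Consider the polytope of vectors $z\in\mathbb R^{2n}$ supported on $J$ such that
$$
-L\le z_i\le1,\qquad z\perp\mathcal C,\qquad\sum_iz_i=0 .
$$
It is compact and contains zero. Let $z$ be a vertex. There are at most $q+1$ independent equality constraints, so at most $q+1$ coordinates in $J$ lie strictly between $-L$ and $1$. Put $J_-=\{i:z_i=-L\}$. From $w^\top z=0$,
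$$
\sum_{i\in J}w_i=\sum_{i\in J}w_i(1-z_i)\le(L+1)\Big(\sum_{i\in J_-}w_i+\sqrt{q+1}\,\|w\|_2\Big).
$$
For large $n$, it follows that
$$
\sum_{i\in J_-}w_i\ge\frac{\|w\|_1}{5(L+1)}.\tag{16}
$$
Set $\theta=\theta^0+z$. This point belongs to $\Theta_0\cap\Theta(M_0+L)$.

**Step 2: the bias at $\theta$.** Since $\pi_e\le M_0+1$, we have $p_{ij}\asymp v_{ij}\asymp e^{z_i}d/n$, and hence $D_i\asymp e^{z_i}d$. Jensen's inequality and $z_i\le1$ give $n\le\sum_{i\le n}e^{z_i}\le3n$, so $D_{n+j}\asymp d$.

Formula (6) holds with error $O_L(1/(nd))=o(1/n)$. Also $p_{ij}(D_i^{-1}+D_{n+j}^{-1})\lesssim1/n$. Therefore, for large $n$,
$$
\kappa_{ij}\sigma_{ij}=D_i^{-1}+D_{n+j}^{-1}+u_{ij},\qquad\|u\|_\infty\lesssim1/n .
$$
Write $\Pi u=X\vartheta$ with $\vartheta=(\alpha',\beta')$ and $\beta_n'=0$. The normal equations are
$$
\alpha_i'=\sum_{j\ne i}\frac{v_{ij}}{D_i}(u_{ij}-\beta_j'),\qquad \beta_j'=\sum_{i\ne j}\frac{v_{ij}}{D_{n+j}}(u_{ij}-\alpha_i').
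$$
As $v_{ij}/D_i\gtrsim1/n$, any two probability vectors in the first equation share mass at least $c_0>0$, independently of $L$. Writing $\operatorname{osc}$ for the maximum minus the minimum, we obtain
$$
\operatorname{osc}\alpha'\le2\|u\|_\infty+(1-c_0)\operatorname{osc}\beta',\qquad \operatorname{osc}\beta'\le2\|u\|_\infty+\operatorname{osc}\alpha'.
$$
Thus $\operatorname{osc}\beta'\le4\|u\|_\infty/c_0$, and $\|\vartheta\|_\infty\lesssim1/n\le1/d$.

Every coordinate with $w_k<0$ has $D_k\asymp d$. Using (16), we conclude that
$$
-2\langle y_w,B\rangle=\sum_k\frac{w_k}{D_k}+w^\top\vartheta\ \ge\ \Big(\frac{c\,e^L}{L+1}-C\Big)\frac{\|w\|_1}d .
$$
Choose $L$ so that the factor in parentheses is at least $2$, and set $M_1=M_0+L$. ∎

## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3, 1–8.

Chen, Y., Li, C., Ouyang, J. and Xu, G. (2023). Statistical inference for noisy incomplete binary matrix. *J. Mach. Learn. Res.* 24. arXiv:2105.01769.

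Cordeiro, G. M. (1983). Improved likelihood ratio statistics for generalized linear models. *J. R. Stat. Soc. B* 45, 404–413.

Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. *J. R. Stat. Soc. B* 53, 629–643.

Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Optimal estimators and tests for reciprocal effects. arXiv:2601.01325.

Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *J. Econometrics* 192, 291–312.

Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85, 1033–1063.

Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.* 5, 1148–1169.

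Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. *J. Amer. Statist. Assoc.* 76, 33–50.

Jochmans, K. and Otsu, T. (2019). Likelihood corrections for two-way models. *Ann. Econ. Statist.* 134, 227–242.

Lopes, M. E. (2013). Estimating unknown sparsity in compressed sensing. *Proc. 30th International Conference on Machine Learning.*

Pan, L., Wang, Q. and Yan, T. (2025). Testing degree heterogeneity in directed networks. arXiv:2502.09865.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

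Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9, 511–530.

Yan, T., Jiang, B., Fienberg, S. E. and Leng, C. (2019). Statistical inference in a directed network model with covariates. *J. Amer. Statist. Assoc.* 114, 857–868.

Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Ann. Statist.* 44, 31–57.

Yan, T., Li, Y., Xu, J., Yang, Y. and Zhu, J. (2025). Likelihood ratio tests in random graph models with increasing dimensions. arXiv:2311.05806.
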